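# Efficiency versus Convergence of Packet Dropping Mechanisms for M/M/1 Queues with an Unknown Number of Selfish Users

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $m$ identical selfish users who trade throughput against delay at an M/M/1 queue. The server drops packets with a probability that depends only on the total arrival rate. Gai, Liu and Krishnamachari showed that a linear policy tuned to $m$ gives a Price of Anarchy (PoA) close to 1 and convergent best response dynamics. We determine how far these two guarantees can be improved together, measuring the PoA per user and allowing every policy that meets a mild regularity condition.

If $m$ is known, a PoA of exactly 1 is reached in two rounds. If only $2\le m\le M$ is known, the best PoA compatible with global stability of synchronous updates is $\Theta((e^{M/2}/M)^\alpha)$, where $\alpha$ is the weight on throughput.

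For one-at-a-time updates, we ask when a single policy can keep the PoA bounded for all $m$ and, from every start, equalize the rates within a fixed factor in $O(T(m))$ rounds. For nondecreasing $T$, this is possible in round-robin order if and only if $\sum 1/T(m)<\infty$. In random order it is possible in expectation if and only if $\sum \ln m/(mT(m))<\infty$.

## I. Introduction

A router can measure the total traffic on a link much more easily than it can identify the senders. This makes it attractive to discipline selfish senders by dropping packets according to their total rate alone.

Gai, Liu and Krishnamachari [1] developed this approach for an M/M/1 queue whose users maximize "power", the ratio of weighted throughput to delay. They showed that a linear dropping function can achieve a PoA of $1+\epsilon$ but not 1, and that best responses converge to its equilibrium. Their parameters are computed from the exact number of users $m$, and they do not bound the convergence time. A server that sees only the total rate, however, will rarely know $m$.

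We show that knowledge of $m$ decides whether efficiency and fast convergence are compatible. When $m$ is known, an exponential dropping function achieves the exact optimum in two rounds. When it is unknown, there is a tradeoff, which we determine for three standard update orders. The table summarizes the results. Users are identical, the PoA is per user, and time is measured from the worst start until the rates agree within a fixed factor.

| Number of users | Updates | Achievable | Impossible |
|---|---|---|---|
| known | any order | PoA $=1$ in two rounds | |
| between $2$ and $M$ | synchronous, globally stable | PoA $=O((e^{M/2}/M)^\alpha)$ | any smaller order of growth |
| arbitrary | round-robin | PoA $\le1+\epsilon$ in $O(m\ln^{1+\delta}m)$ rounds | bounded PoA in $O(m\ln m)$ rounds |
| arbitrary | random | PoA $\le1+\epsilon$ in $O(\ln^{2+\delta}m)$ expected rounds | bounded PoA in $O(\ln^2m)$ expected rounds |

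The tradeoff has a simple cause. A policy that is efficient for many values of $m$ must hold the total rate almost constant, so each user takes almost all the room left by the others. Users who move together then overshoot, and users who move in turn release very little to one another.

Section II reviews related work. Sections III and IV give the model, and Section V studies best responses. Section VI treats known $m$, and Section VII synchronous updates. Section VIII proves the lower bounds on convergence time, and Section IX matches them. Section X concludes.

## II. Related Work

The power game without dropping goes back to Bharath-Kumar and Jaffe [2]. Zhang and Douligeris [3] studied its synchronous and asynchronous dynamics. Dutta, Goel and Heidemann [4] considered oblivious dropping for users who maximize goodput, including the sensitivity of the equilibrium to the number of users. Shenker [5] studied efficiency and convergence for service disciplines that distinguish between users. The closest work is [1]. We know of no earlier bound relating efficiency to convergence over all policies in its model.

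The game is equivalent to a Cournot market in which the server chooses the demand curve. Theocharis [6] observed that synchronous adjustment under linear demand loses stability as firms are added. Börgers and Janssen [7] related dominance solvability of large Cournot markets to cobweb stability. These works take the demand as given, whereas we optimize over it. We use several standard tools: the monotonicity of total output in the rivals' output [8], the envelope formula [9], and the iteration of best response intervals (see [7]). We also use the folklore fact that exponential demand gives firms with zero cost a dominant strategy.

Sun and Ye [10] separated cyclic from randomized coordinate descent on a quadratic with equal off-diagonal entries. The gap between our last two rows is of the same kind, but it holds for the best nonlinear policy under each order. Our upper bound for random order combines a potential of the type in [11] with a coordinate descent estimate in the style of Richtárik and Takáč [12]. Ghosh and Goldberg [13] used such a combination for lottery contests.

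## III. Problem Formulation

There are $m\ge2$ users. User $i$ sends Poisson traffic at rate $\lambda_i\ge0$. Write $\Lambda=\sum_i\lambda_i$ and $\lambda_{-i}=\Lambda-\lambda_i$. The server has rate $\mu$ and keeps each packet with probability $P(\Lambda)$. As in [1], utility is power, with a common parameter $\alpha>0$:
$$U_i=(\lambda_iP(\Lambda))^\alpha\,(\mu-\Lambda P(\Lambda))^+ .$$
An unstable queue thus gives zero utility.

Choose the time unit so that $\mu=1+1/\alpha$. The function
$$H(g)=g\,[(1+\alpha-\alpha g)^+]^{1/\alpha}$$
increases strictly on $[0,1]$ to its global maximum $H(1)=1$. With $p(z)=P(z)[(1+\alpha-\alpha zP(z))^+]^{1/\alpha}$, we have
$$U_i=\tfrac1\alpha(\lambda_i\,p(\Lambda))^\alpha,\qquad h(z):=z\,p(z)=H(zP(z))\le1. \tag{1}$$
A user whose rivals send $y$ in total therefore solves
$$V(y)=\max_{x\ge0}\;x\,p(x+y).$$

**Definition 1.** A *policy* is a function $P:[0,\infty)\to[0,1]$ such that $p$ is upper semicontinuous, $h\not\equiv0$, and the maximum defining $V(y)$ is attained for every $y$. The *best response* $b(y)$ is the smallest maximizer. An *equilibrium* is a profile with $\lambda_i=b(\lambda_{-i})$ for all $i$.

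A policy need not be monotone or continuous. The definition covers $P\equiv1$ and the step and linear functions of [1].

Every equilibrium is a Nash equilibrium. Breaking ties toward the lower rate excludes the degenerate Nash equilibria in which all users flood the server and receive nothing. These also exist under the linear policy of [1]. For the policies we construct, no other Nash equilibria are excluded.

An *update* replaces $\lambda_i$ by $b(\lambda_{-i})$. We consider three kinds of round:

- **Synchronous:** all users update simultaneously.
- **Round-robin:** users $1,\dots,m$ update in this order.
- **Random:** there are $m$ successive updates, each by an independently and uniformly chosen user.

## IV. Social Welfare and Price of Anarchy

By (1) and the AM–GM inequality, the geometric mean of the utilities is at most $m^{-\alpha}/\alpha$. This value is attained without dropping when every rate is $1/m$. We define
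$$\mathrm{PoA}(m)=\sup_{\text{equilibria}}\frac{m^{-\alpha}/\alpha}{(\prod_iU_i)^{1/m}},$$
with $\mathrm{PoA}(m)=\infty$ if there is no equilibrium. At a symmetric equilibrium with common rate $x$, the ratio equals
$$h(mx)^{-\alpha}=\big(mV((m-1)x)\big)^{-\alpha}. \tag{2}$$

The sum-log-utility PoA of [1] is $\mathrm{PoA}(m)^m$, so our lower bounds apply to it as well. We normalize per user because no single policy keeps $\mathrm{PoA}(m)^m$ bounded (Remark 2).

## V. Best Response Function

The lower bounds rest on the following properties.

**Lemma 1.** For every policy:

(a) The function $y+b(y)$ is nondecreasing and left-continuous.

(b) Let $F(y)=c\,b(y)-c'y$ with $c>0$ and $c'\ge0$. If $y<y'$ and $F(y)\ge v\ge F(y')$, then some $y^*\in[y,y']$ satisfies $F(y^*)=v$ and $F\le v$ on $[y^*,y']$.

(c) If $y\le y'$ and $V(y')>0$, then $V(y')=V(y)\exp\big(-\int_y^{y'}dt/b(t)\big)$.

(d) If $m$ users have an equilibrium, they have a symmetric one with a positive rate.

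*Proof.* See Appendix A. ∎

For the constructions, we prescribe the rate $\phi(z)$ that a user should prefer when the total rate is $z$.

**Lemma 2.** Let $1<R\le\infty$, and let $\phi:[1,R)\to(0,1]$ be continuous and nonincreasing. If $R<\infty$, assume that $\phi(z)\to0$ as $z\to R$. There is a nonincreasing policy, continuous except possibly at $R$, with $P=1$ on $[0,1]$, $P=0$ beyond $R$, and
$$p(z)=\exp\Big(-\int_1^z\frac{dt}{\phi(t)}\Big),\qquad 1\le z<R. \tag{3}$$
Its best response is continuous and nonincreasing, and vanishes for $y\ge R$. For $y<R$ the maximizer is unique. It equals $1-y$ if $y\le1-\phi(1)$, and otherwise solves $x=\phi(x+y)$.

*Proof.* With $p$ as in (3), the function $zp(z)$ starts at 1 and is nonincreasing, since $\phi(z)\le1\le z$. Set $P(z)=H^{-1}(zp(z))/z$, inverting $H$ on $[0,1]$. If $R<\infty$, define $P(R)$ as the left limit. This $P$ is nonincreasing and induces (3), and the resulting $p$ is upper semicontinuous.

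While $x+y\le1$, the objective $\frac{x}{x+y}H(x+y)$ increases strictly in $x$. For $1<x+y<R$, its derivative has the sign of $\phi(x+y)-x$, which decreases strictly in $x$ and is eventually negative. This identifies the maximizer.

Finally, $z\mapsto z-\phi(z)$ is an increasing homeomorphism from $[1,R)$ onto $[1-\phi(1),R)$, and $b(z-\phi(z))=\phi(z)$. Hence $b$ is continuous and nonincreasing. ∎

## VI. Exponential Dropping Function

**Theorem 1.** For each $m$ there is a continuous nonincreasing policy whose only Nash equilibrium is the social optimum $(1/m,\dots,1/m)$. No packet is dropped there. From any start, this profile is reached after two periods in each of which every user updates at least once, simultaneously or in any order.

*Proof.* Apply Lemma 2 with $R=\infty$ and $\phi\equiv1/m$. The unique best response is $b(y)=\max\{1-y,\,1/m\}$. After the first period all rates are at least $1/m$. Every later update therefore has $y\ge1-1/m$ and returns $1/m$. Since best responses are unique, every Nash equilibrium is a rest point of the dynamics, so there is only one. ∎

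For example, when $\alpha=1$ the policy is
$$P(z)=\frac{1-\sqrt{1-ze^{-m(z-1)}}}{z},\qquad z\ge1.$$
Its right derivative at $z=1$ is infinite, which no linear policy can imitate.

## VII. Synchronous Dynamics and Stability

Call a policy *stable for $m$* if the synchronous dynamics of $m$ users converges to a single equilibrium, uniformly on bounded sets of initial profiles. Suppose the server knows only that $L\le m\le M$.

**Theorem 2.** Let $2\le L\le M$, and put
$$r=\max\Big\{1,\frac{(L-1)^2}{M-1}\Big\},\qquad \Gamma=\frac{1+r}{M}\,e^{(M-1-r)/2}.$$

(a) Every policy that is stable for all $m\in[L,M]$ has $\mathrm{PoA}(M)\ge(\Gamma/2)^\alpha$.

(b) For every $\epsilon>0$, some policy is stable and has $\mathrm{PoA}(m)\le(1+\epsilon)\Gamma^\alpha$ for all $m\in[L,M]$.

For $L=2$ we get $\Gamma=2e^{M/2-1}/M$. Even a modest uncertainty is expensive. With $\alpha=1$ and between 90 and 100 users, stability forces $\mathrm{PoA}(100)>5000$. Dropping nothing gives a PoA of about $25.5$.

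To prove the theorem, we first bound how strongly a stable policy can let users react. Write $N=M-1$ and $l=L-1$.

**Lemma 3.** Suppose that $b(Nx)=x>0$ and that the policy is stable for $n+1$ users, where $1\le n<N$. Then $b(y)<Nx/n$ for all $y\in[nx,Nx)$.

*Proof.* On symmetric profiles of $n+1$ users, one round maps the rivals' total by $f=nb$. Suppose the claim fails at $y$, and put $y'=Nx$. Then $f(y)\ge y'$ and $f(y')=nx\le y$.

By Lemma 1(b), the interval $I=[y,y']$ satisfies $f(I)\supseteq I$. Hence $f^t(I)\supseteq I$ for every $t$, which contradicts uniform convergence to a point. ∎

*Proof of Theorem 2.* (a) Take a symmetric equilibrium of $M$ users, with rate $x>0$, and put $q=l^2/N$. Apply Lemma 3 on $[nx,(n+1)x)$ for each $n=l,\dots,N-1$:
$$\int_{lx}^{Nx}\frac{dy}{b(y)}\ \ge\ \sum_{n=l}^{N-1}\frac nN\ =\ \frac{N-q}{2}-\frac{N-l}{2N}\ \ge\ \frac{N-q-1}2 .$$
We also have $b(lx)\le Nx/l$, by Lemma 3 if $l<N$ and with equality if $l=N$. Since $h\le1$,
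$$V(lx)\le\frac{b(lx)}{lx+b(lx)}\le\frac1{1+q}.$$
Lemma 1(c) and (2) now give
$$\mathrm{PoA}(M)^{1/\alpha}\ \ge\ \frac1{MV(Nx)}\ \ge\ \frac{1+q}{M}\,e^{(N-q-1)/2}.$$
If $q\ge1$, the right side equals $\Gamma/\sqrt e$. If $q<1$, then $(1+q)e^{-q/2}\ge1$, so the right side is at least $e^{(N-1)/2}/M=\Gamma/2$.

(b) Fix $\gamma\in(0,1)$ and set
$$\rho=\max\{1,\,N(l/N)^{1+\gamma}\},\qquad y_0=\frac{\rho}{1+\rho},\qquad y_1=y_0\,(N/\rho)^{1/(1+\gamma)}.$$
Consider the continuous nonincreasing function
$$b(y)=\begin{cases}1-y,&y\le y_0,\\ (y_0/\rho)(y_0/y)^\gamma,&y_0\le y\le y_1,\\ y_1/N,&y\ge y_1.\end{cases}$$
Beyond $y_0$ its slope is at least $-\gamma>-1$. Thus $\phi(y+b(y))=b(y)$, for $y\ge y_0$, defines a function $\phi$ on $[1,\infty)$. Lemma 2 gives a policy with best response $b$.

*Stability.* Let $l\le n\le N$, and consider $n+1$ users. After one round all rates lie in $[u_0,v_0]=[0,1]$. After $t$ more rounds they lie in $[u_t,v_t]$, where
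$$u_{t+1}=b(nv_t),\qquad v_{t+1}=b(nu_t).$$
These intervals are nested by induction. Their limit $[u,v]$ satisfies $u=b(nv)$ and $v=b(nu)$, so $nu\,b(nu)=nv\,b(nv)$.

If $\rho=1$, then $y_0=1/2$ and $y\,b(y)$ increases strictly on $[0,\infty)$. If $\rho>1$, it increases strictly on $[y_0,\infty)$, and $nu\ge ly_1/N=y_0$. In both cases $u=v$, which proves stability.

*Efficiency.* An equilibrium of $m\le M$ users has $y/b(y)=m-1\le N$, so $y\le y_1$. Since $h$ is nonincreasing on $[1,\infty)$, the worst case is $m=M$, where $y=y_1$. We have $V(y_0)=1/(1+\rho)$ and $\int_{y_0}^{y_1}dy/b(y)=(N-\rho)/(1+\gamma)$. Therefore
$$\mathrm{PoA}(M)^{1/\alpha}=\frac{1+\rho}{M}\,e^{(N-\rho)/(1+\gamma)},$$
which tends to $\Gamma$ as $\gamma\to1$. ∎

**Remark 1.** If $b$ is continuous, part (a) needs only the absence of cycles of period two. This follows from a classical argument (cf. [14]).

In the proof of Lemma 3, choose $t\in[y,y')$ with $f(t)=y'$, so that $f^2(t)\le t<f(t)$. Let $w$ be the largest fixed point of $f^2$ in $[0,t]$. If $f(w)=w$, then $w<t$ and $f^2(u)<u<f(u)$ on $(w,t]$. But for $u$ just above $w$ we have $f(u)\in(u,t]$, and hence $f^2(u)>f(u)>u$. So $w$ has period two.

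## VIII. Impact of Efficiency on Convergence Time

We now let users update one at a time and require a single policy to serve every $m$.

**Definition 2.** Let $C>1$. A profile is *$C$-balanced* if $0<\max_i\lambda_i\le C\min_i\lambda_i$. The *settling time* of a trajectory is the least $t$ such that its profiles are $C$-balanced from the end of round $t$ on. Let $\tau_C(m)$ be the supremum, over initial profiles, of the round-robin settling time. Let $\sigma_C(m)$ be the corresponding supremum of the expected settling time in random order.

Under an efficient policy, the rates cannot all come within a constant factor of their equilibrium values without becoming balanced for some constant $C$:

**Lemma 4.** If $\mathrm{PoA}(m)\le B$ for all $m$, then every equilibrium is $8B^{2/\alpha}$-balanced.

*Proof.* See Appendix B. ∎

**Theorem 3.** Suppose a policy has $\mathrm{PoA}(m)\le B<\infty$ for all $m\ge2$. Then for every $C>1$,
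$$\text{(a)}\quad\sum_{m\ge2}\frac1{\tau_C(m)}<\infty,\qquad\qquad\text{(b)}\quad\sum_{m\ge2}\frac{\ln m}{m\,\sigma_C(m)}<\infty .$$
If $B\le e^{\alpha/4}$, then moreover
$$\sum_{m\ge8C}\frac1{\tau_C(m)}\le\frac{24\,C\ln B}{\alpha}. \tag{4}$$

We first prove two lemmas under the hypothesis of the theorem. Put $K=\alpha^{-1}\ln B$ and $R=\sup\{z:p(z)>0\}$.

**Lemma 5.** The cutoff $R$ is finite. The function $S(u)=u-b(R-u)$ is nonnegative and nondecreasing on $[0,R]$, with $S(0)=0$, and
$$\int_0^R\frac{S(u)}{u^2}\,du\le K. \tag{5}$$

In words, a user who finds room $u$ below the cutoff leaves only $S(u)$ of it unused.

*Proof.* Let $z_m$ be the total rate in a symmetric equilibrium of $m$ users, and let $y_m=(1-1/m)z_m$. By (2), $h(z_m)\ge e^{-K}$, so $z_m\le R$. Also $V(y_m)\le1/m$.

If $p(z)>0$, then $(z-y_m)p(z)\le1/m$ for all $m$, so $\liminf z_m\ge z$. Hence $z_m\to R$. Passing to the limit in $V(y)\ge(1-y/z_m)h(z_m)$ gives
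$$V(y)\ge e^{-K}(1-y/R),\qquad y<R.$$
If $R=\infty$, this reads $V\ge e^{-K}$ and contradicts $V(y_m)\le1/m$. So $R$ is finite.

We have $b(R)=0$ because $V(R)=0$. Lemma 1(a) then shows that $S$ is nondecreasing and nonnegative. By Lemma 1(c) and $V(0)\le1$,
$$\int_0^y\frac{dt}{b(t)}\le K+\ln\frac R{R-y}=K+\int_0^y\frac{dt}{R-t}.$$
Substitute $u=R-t$, use $\frac1{u-S(u)}-\frac1u\ge\frac{S(u)}{u^2}$, and let $y\to R$. ∎

By monotonicity of $S$,
$$\frac{S(u)}{2u}\le\int_u^{2u}\frac{S(v)}{v^2}\,dv,\qquad 0<u\le R/2. \tag{6}$$
So there is an integer $k_0\ge4$ such that $S(u)\le u/2$ on $[0,2R/k_0]$. If $K\le1/4$, we may take $k_0=4$.

**Lemma 6.** Let $m\ge k\ge k_0$ and $A=R/k$. Start users $1,\dots,k$ at rate $A$ and the others at zero. Along any sequence of one-at-a-time updates,
$$0\le R-\Lambda\le S(2A)\qquad\text{and}\qquad \lambda_i\le R-\lambda_{-i}\le2A\quad\text{for all } i.$$

*Proof.* We have $b(R-2A)\ge A$ and $b(R)=0$. By Lemma 1(b), there is $u^*\le2A$ with $b(R-u^*)=A$ and $b(R-u)\le A$ for all $u\in[0,u^*]$. Note that $u^*=A+S(u^*)$.

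It suffices to show that the conditions $\max_i\lambda_i\le A$ and $0\le R-\Lambda\le S(u^*)$, which hold initially, are preserved. Under them, a mover finds room $u=\lambda_i+R-\Lambda\in[\lambda_i,u^*]$. Its new rate is therefore at most $A$, and the new value of $R-\Lambda$ is $S(u)\in[0,S(u^*)]$. ∎

*Proof of Theorem 3.* Both settling times are at least 1, so only large $m$ matter for convergence of the series.

(a) For $m\ge2Ck_0$, use the start of Lemma 6 with $k=\lfloor m/(2C)\rfloor$. Call users $k+1,\dots,m$ newcomers.

The newcomers move consecutively. The change in their combined rate over a round thus equals the change in $\Lambda$ during their moves. By Lemma 6 this is at most $S(2R/k)$, however many newcomers there are.

In a $C$-balanced profile, the first $k$ users send at most $kC\Lambda/m\le\Lambda/2$. Since $\Lambda\ge R-S(2A)\ge R/2$, the newcomers must send at least $R/4$. Therefore
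$$\frac1{\tau_C(m)}\le\frac{4S(2R/k)}R .$$
Each $k$ arises from at most $3C$ values of $m$, and by (5),
$$\sum_{k\ge3}S(2R/k)\le\int_2^\infty S(2R/t)\,dt=2R\int_0^R\frac{S(u)}{u^2}\,du\le2RK.$$
Hence $\sum_{m\ge2Ck_0}1/\tau_C(m)\le24CK$. This proves (a) and (4).

(b) Use the start of Lemma 6 with $k=k_0$, and follow user 1. For $j\ge0$ put
$$x_j=4^{-j}A,\qquad \xi_j=4S(2x_j)/x_j.$$
Applying (6) on the disjoint intervals $[2x_j,4x_j]\subseteq[0,R]$ gives $\sum_j\xi_j\le16K$.

An update of user 1 replaces its rate $x$ by $x'=u-S(u)$ for some $u\in[x,2A]$. In particular $x'\ge u/2\ge x/2$. If $u>2x_j$, then $x'>x_j$. Otherwise $x'\ge x-S(2x_j)$. So an update lowers $\min\{\lambda_1,x_j\}$ by at most $S(2x_j)$.

When $\lambda_1\le x_j$ holds for the first time, we still have $\lambda_1\ge x_j/2$. User 1 then needs at least $1/\xi_j$ further updates to reach $x_{j+1}=x_j/4$. Reaching $\lambda_1\le x_n$ thus takes at least
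$$t_n=\sum_{j<n}1/\xi_j$$
of its updates. If some $\xi_j$ is zero, then $t_n=\infty$ for all large $n$.

For $m\ge Ck_04^n$, a $C$-balanced profile has $\lambda_1\le CR/m\le x_n$. The expected time of user 1's $t$-th update is $t$ rounds, so $\sigma_C(m)\ge t_n$. The terms with $Ck_04^n\le m<Ck_04^{n+1}$ therefore contribute $O(n/t_n)$ to the series.

We finish with a classical inequality of Hardy–Knopp type, and may assume that all $\xi_j>0$. Cauchy–Schwarz gives $n^4/4\le t_n\sum_{j<n}(j+1)^2\xi_j$, and hence
$$\sum_{n\ge1}\frac n{t_n}\le4\sum_j(j+1)^2\xi_j\sum_{n>j}n^{-3}\le6\sum_j\xi_j<\infty.\qquad∎$$

**Remark 2.** The proof of Lemma 5 uses the PoA bound only for large $m$. If $\mathrm{PoA}(m)^m$ were bounded, (5) would hold for every $K>0$, forcing $S=0$ on $[0,R)$. Then $(R/2,R/2,0)$ would be an equilibrium, and $\mathrm{PoA}(3)=\infty$. So no policy keeps the sum-log-utility PoA of [1] bounded for all $m$.

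## IX. Staircase Dropping Function

Both conditions of Theorem 3 are sufficient, even for a PoA near 1.

**Theorem 4.** Fix $\epsilon>0$, $C>1$ and a nondecreasing function $T:\mathbb N\to[1,\infty)$. In each of the following cases there is a nonincreasing policy that has a unique equilibrium and $\mathrm{PoA}(m)\le1+\epsilon$ for every $m\ge2$, and that meets the stated time bound.

(a) If $\sum1/T(m)<\infty$, the bound is $\tau_C(m)=O(T(m))$.

(b) If $\sum\ln m/(mT(m))<\infty$, the bound is $\sigma_C(m)=O(T(m))$.

The implied constants depend on $\alpha$, $\epsilon$, $C$ and $T$.

Choose $\theta\in(1/2,1)$ and $s\in(0,1/2)$ with
$$(1+2s)/\theta^2\le C,\qquad e^{3\alpha s}\le1+\epsilon.$$
Given positive numbers $\eta_0,\eta_1,\dots$ with sum at most $s$, put
$$a_k=\theta^k,\qquad w_k=a_k\eta_k,\qquad z_0=1,\qquad z_{k+1}=z_k+2w_k .$$
Then $R=\lim z_k\le1+2s<2$. Let $\phi$ equal the *level* $a_k$ on $[z_k,z_k+w_k]$, and let it fall linearly to $a_{k+1}$ on $[z_k+w_k,z_{k+1}]$. The *staircase policy* is the policy that Lemma 2 assigns to $\phi$.

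We prove two lemmas about it and then choose the $\eta_k$.

**Lemma 7.** For every $m$, the staircase policy has a unique equilibrium, which is symmetric, and $\mathrm{PoA}(m)\le1+\epsilon$. Under one-at-a-time updates, once every user has moved, we always have $1\le\Lambda<R$, and each update ends with the mover's rate equal to $\phi(\Lambda)$.

*Proof.* Since $\phi(1)=1$, an update against $y<R$ ends with $\Lambda\in[1,R)$ and rate $\phi(\Lambda)$. All later updates then also have $y<R$. Such an update occurs by the time every user has moved. Indeed, if all earlier updates returned zero, the last user to make its first move faces $y=0$.

An equilibrium therefore has $\lambda_i=\phi(\Lambda)$ for all $i$, and any such profile is an equilibrium. The equation $\Lambda=m\phi(\Lambda)$ has exactly one root in $[1,R)$. Finally,
$$\int_1^R\frac{dz}{\phi(z)}\le\sum_k\eta_k(1+1/\theta)\le3s,$$
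so $h\ge e^{-3s}$ on $[1,R)$. Now apply (2). ∎

The last bound also shows that in a $C$-balanced profile with $\Lambda\in[1,R)$, every user gets at least $C^{-\alpha}/(1+\epsilon)$ times its utility at the social optimum.

**Lemma 8.** Under round-robin updates, the following holds permanently after at most $2+4/w_k$ rounds. If $ma_k>R$, all rates are at most $a_k$. If $ma_k<1$, all rates are at least $a_k$.

*Proof.* Drop the index $k$ and discard the first round. Call an update *high* if the new rate exceeds $a$, and *low* if it is below $a$. By Lemma 7, an update is high exactly when it ends with $\Lambda<z$. It is low exactly when it ends with $\Lambda>z+w$. Define
$$X=\sum_i\max\{\lambda_i,a\},\qquad Y=z+\frac w2+\sum_i(a-\lambda_i)^+,$$
so that $X-Y=\Lambda-z-w/2$.

Only a high update can increase $X$. Every high update leaves $Y$ no larger and ends with $X\le Y-w/2$. Likewise, only a low update can increase $Y$. Every low update leaves $X$ no larger and ends with $Y\le X-w/2$. Hence $\max\{X,Y\}$ never increases.

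Suppose this maximum equals $v$ at the start of a round. After the next high update $X\le v-w/2$ holds forever, and after the next low update $Y\le v-w/2$ holds forever. So a round containing both kinds lowers the maximum by at least $w/2$. The maximum lies in $[ma,ma+R]$, so there are at most $4/w$ such rounds. Within the stated time, some round therefore lacks one kind.

After a round with no high update, all rates are at most $a$ and $\Lambda\ge z$. This state persists, because a high update would raise $\Lambda$ and yet end with $\Lambda<z$. Similarly, after a round with no low update, all rates stay at least $a$. Since $1\le\Lambda<R$, the first outcome is impossible if $ma<1$, and the second is impossible if $ma>R$. ∎

*Proof of Theorem 4.* (a) Take $w_k=c/T(\lceil1/(2a_k)\rceil)$, with $c>0$ to be chosen. Since $T$ is nondecreasing,
$$\eta_k=\frac{w_k}{a_k}\le\frac{2c}{1-\theta}\int_{\theta/(2a_k)}^{1/(2a_k)}\frac{dt}{T(\lceil t\rceil)}.$$
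These intervals do not overlap, so $\sum_k\eta_k\le\frac{2c}{1-\theta}\sum_m1/T(m)$. Choose $c$ to make this bound equal to $s$.

Given $m$, apply Lemma 8 to the largest level below $1/m$ and to the smallest level above $R/m$. The latter exists because $a_0=1>R/m$. Both levels are at least $1/(2m)$, so both have $w_k\ge c/T(m)$. After at most $2+4T(m)/c$ rounds, all rates therefore stay in $[\theta/m,\ R/(\theta m)]$. The ratio of these endpoints is at most $C$.

(b) See Appendix C. ∎

For fixed $\alpha$, $C$ and $T$, part (a) gives $\tau_C(m)=O(T(m)/\epsilon)$ as $\epsilon\to0$. By (4), the factor $1/\epsilon$ cannot be improved.

## X. Conclusion

With identical users and a known population, dropping by total rate achieves the exact optimum in two rounds. Without that knowledge, no choice of dropping function preserves both guarantees. Synchronous stability over a wide range of populations costs an exponential factor in efficiency. Under round-robin and random updates, the attainable nondecreasing bounds on settling time are exactly those satisfying two summability conditions.

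The lower bounds concern fixed policies and exact best responses. It remains open how much a server gains by using the history of the total rate, and what the tradeoff is for users who damp their updates.

## Appendix A. Proof of Lemma 1

The function $p$ is bounded and $V(y)=\sup_z(z-y)^+p(z)$. So $V$ is convex, nonincreasing and Lipschitz. Also $b(y)>0$ exactly when $V(y)>0$, and in particular $b(0)>0$. Write $z(y)=y+b(y)$.

(a) Suppose that $y<y'$ but $z=z(y)>z'=z(y')$. Since $b(y)$ is the smallest maximizer, $(z-y)p(z)>(z'-y)p(z')$. The ratio $\frac{z-y'}{z-y}$ is positive and at least $\frac{z'-y'}{z'-y}\ge0$. Multiplying gives $(z-y')p(z)>(z'-y')p(z')$, which contradicts the optimality of $z'$.

Now let $y_n\uparrow y$. Then $z(y_n)$ increases to some $\bar z\in[y,z(y)]$. Upper semicontinuity gives $(\bar z-y)p(\bar z)\ge\lim V(y_n)=V(y)$. So $\bar z-y$ is a maximizer, and $\bar z=z(y)$ by minimality.

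(b) By (a), $F$ is left-continuous and jumps only upward. Let $y^*=\sup\{t\in[y,y']:F(t)\ge v\}$. Then $F(y^*)\ge v$, and $F<v$ on $(y^*,y']$. If $y^*=y'$, then $F(y^*)\le v$ by hypothesis. Otherwise $F(y^*)\le F(y^*+)\le v$.

(c) For all $t$ and $t'$ we have $V(t')\ge(z(t)-t')p(z(t))$, with equality at $t'=t$. So wherever $V$ is positive and differentiable, $V'(t)=-p(z(t))=-V(t)/b(t)$. The function $\ln V$ is Lipschitz on $[y,y']$, and integrating its derivative gives the formula.

(d) Let $F(y)=(m-1)b(y)-y$, so that $F(0)>0$. If user $i$ has the smallest rate in an equilibrium, then $F(\lambda_{-i})\le0$. By (b), $F$ has a positive root $y^*$. The profile with all rates equal to $b(y^*)$ is an equilibrium. ∎

## Appendix B. Proof of Lemma 4

Let an equilibrium have total $\Lambda$, smallest rate $x$ and largest rate $x'$. Then $x'>0$ because $b(0)>0$. By Lemma 1(a), $b(\Lambda-v)=v$ for all $v\in[x,x']$. So every profile with total $\Lambda$ and rates in $[x,x']$ is an equilibrium, whatever the number of users.

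We may assume $x\le x'/4$. Let $j=\lceil\Lambda/x'\rceil\le2\Lambda/x'$. Give $j$ users the rate $x$, and give $j$ users the rate $\Lambda/j-x\in[x,x']$. In this equilibrium of $2j$ users, the geometric mean of the numbers $2j\lambda_i/\Lambda$ is at most $\sqrt{4jx/\Lambda}\le\sqrt{8x/x'}$. By (1) and $\mathrm{PoA}(2j)\le B$, that mean is at least $B^{-1/\alpha}$. Hence $x'\le8B^{2/\alpha}x$. ∎

## Appendix C. Proof of Theorem 4(b)

*Choice of the staircase.* Replacing $T(m)$ by $\min\{T(m),m\}$ preserves the hypothesis, so assume $T(m)\le m$. Set
$$\eta_k=c\,\sup\Big\{\frac{\ln m}{T(m)}:\ m\ge2,\ m\ge\frac1{2a_k}\Big\}.$$
Let $n_j=2^{2^j}$. For $n_j\le m<n_{j+1}$ we have $\ln m/T(m)\le2^{j+1}/T(n_j)$, and these $m$ enter the supremum for only $O(2^j)$ values of $k$. Thus $\sum_k\eta_k=O(c)\sum_j4^j/T(n_j)$. The last series converges, because
$$\sum_{n_{j-1}<m\le n_j}\frac{\ln m}{mT(m)}=\Omega\Big(\frac{4^j}{T(n_j)}\Big).$$
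Choose $c$ so that $\sum_k\eta_k\le s$.

Fix $m$ and let $\eta=c\ln m/T(m)$. Then $\eta_k\ge\eta$ whenever $a_k\ge1/(2m)$. In particular $\eta<1$.

*A potential.* Put $\phi(R)=0$, and for $x\in[0,1]$ let $\psi(x)=\max\{z\in[1,R]:\phi(z)\ge x\}$. This nonincreasing function has two properties:

1. If $x=\phi(z)$, then $\psi\ge z$ on $[0,x)$ and $\psi\le z$ on $(x,1]$.
2. The function $\psi(x)+\eta x$ is nonincreasing on $[1/(2m),1]$, since $\psi$ has slope $-\eta_k/(1-\theta)$ on $(a_{k+1},a_k)$.

Let $x^*\ge1/m$ be the equilibrium rate, and let $z^*=mx^*$. Define
$$g(x)=\int_{x^*}^x(z^*-\psi(t))\,dt,\qquad \Phi=\tfrac12(\Lambda-z^*)^2+\sum_ig(\lambda_i).$$
Consider times after every user has moved. The derivative of $\Phi$ in $\lambda_i$ is $\Lambda-\psi(\lambda_i)$ almost everywhere. By property 1 and Lemma 7, each update minimizes $\Phi$ over the mover's rate in $[0,1]$. Also $g(x)\le|x-x^*|$ and $\Lambda,z^*\in[1,2)$, so $\Phi\le5$.

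*Contraction.* Write $d_i=\lambda_i-x^*$ and $G(t)=g(x^*+td_i)$. For $t\le1/2$ we have $x^*+td_i\ge1/(2m)$. By properties 1 and 2, the function $G'(t)-\eta d_i^2\min\{t,1/2\}$ is nonnegative and nondecreasing on $(0,1]$. Hence
$$G(t)=G_0(t)+\eta d_i^2\,(t/2-1/8),\qquad 1/2\le t\le1,$$
where $G_0$ is convex and nonnegative on $[0,1]$ with $G_0(0)=0$. Put $\beta=\eta/4$. Evaluating at $t=1$ and $t=1-\beta$ gives
$$g(\lambda_i)\ge\tfrac38\eta d_i^2,\qquad g(\lambda_i-\beta d_i)\le(1-\beta)g(\lambda_i)-\tfrac12\beta^2d_i^2. \tag{7}$$

Replacing $\lambda_i$ by $\lambda_i-\beta d_i$ therefore changes $\Phi$ by at most $-\beta d_i(\Lambda-z^*)-\beta g(\lambda_i)$, and the best response does at least as well. Since $\sum_id_i=\Lambda-z^*$, these bounds sum to at most $-\beta\Phi$. So one random update multiplies the expectation of $\Phi$ by at most $1-\beta/m$.

*Settling time.* Let $\delta=(C-1)/(C+1)$ and $\Phi_0=3\eta\delta^2/(8m^2)$. Once $\Phi\le\Phi_0$, (7) gives $|d_i|\le\delta x^*$ for all $i$. The profile is then $C$-balanced, and it remains so because $\Phi$ never increases.

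By Markov's inequality, the probability that $\Phi>\Phi_0$ after $t$ updates is at most $\min\{1,(5/\Phi_0)e^{-\beta t/m}\}$. Summing over $t$ bounds the expected number of updates by $1+(m/\beta)(1+\ln(5/\Phi_0))$. Since $\eta\ge c\ln2/m$, this amounts to $O(\ln m/\eta)=O(T(m))$ rounds.

The initial wait for every user to move takes $O(\ln m)$ expected rounds. This is also $O(T(m))$, because $\eta<1$. ∎
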